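# A Seventh-Power Threshold for Reward-Inaction Automata with Unequal Steps in Three Person Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Three linear reward-inaction automata play a zero-sum game with a strict saddle point, each using its own constant step. We ask how unequal the steps may be. Let $\beta\to0$ be the largest step and put $L=\log(1/\beta)$. Step ratios of order $o(L)$ are always harmless. With two outputs per player and steps $(\beta,\beta,\beta/\rho)$, generic games fall into three types. The first tolerates every $\rho$, and the second has critical order $L$. The third has, in the range $\rho=\beta^{-o(1)}$ and on an explicit open set of initial states, a sharp threshold $\rho\sim KL^7$ with an explicit constant $K$. With probability tending to one, the automata reach the saddle point below this threshold and a non-equilibrium play above it. One payoff matrix of Okamura, Kanaoka, Okada and Tomita exhibits all three types. For games without ties, we also characterize their three kinds of equilibrium point by tolerance of unequal steps.

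## 1. Introduction

The linear reward-inaction scheme $L_{R-I}$ with a small step learns the best output of a random environment [2] and the saddle point of a two person zero-sum game [3]. Okamura, Kanaoka, Okada and Tomita [1] considered three players. They introduced equilibrium points $E_I,E_{II},E_{III}$ and a three person saddle point. Their saddle point argument and their experiments give all players the same step.

However, the players of [1] do not even know how many opponents they have, so they can hardly agree on a step. This paper asks how much disagreement each of the four solutions tolerates.

The usual approximation by the replicator equation [4, 5] covers fixed step ratios. Unequal rates and separated time scales have been studied for decreasing steps [6–8]. To our knowledge, the ratio at which the constant-step scheme fails has not been determined.

The main result, Theorem 4, concerns two fast players and one slow player with two outputs each. Its exponent comes from the following picture. The fast players circle a mixed equilibrium, which the slow player moves toward the boundary. At distance $\varepsilon$ from the boundary, the log-odds of one fast player move like a ball bouncing under gravity $\varepsilon$, to a height of order $\varepsilon^{-1/3}$. At height $L$, that is at $\varepsilon\asymp L^{-3}$, this player permanently loses an output and the cycle stops. The other fast player then drifts away from its saddle output by an amount of order $\rho\varepsilon^2$ in log-odds. This is fatal when it exceeds $L$, which gives $\rho\asymp L^7$.

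Several ingredients are borrowed. The product of the optimal probabilities comes from [1], and the exponential test function from [2]. Permanent loss of a rarely sampled output is analyzed for one automaton in [9]. The Hamiltonian form of bimatrix dynamics [12], the flux invariant of volume-preserving flows [13] and the adiabatic law of a bouncing ball are classical. Noise-driven motion across neutral cycles is studied in [10, 11]. Here the cycles grow for a deterministic reason, and the invariant must be controlled up to the boundary, where noise takes over.

Sections 2 and 3 describe the automata and the game. Section 4 contains the theorems, and Section 5 applies them to a matrix of [1]. The adiabatic estimates are derived in the Appendix.

## 2. Formulation of the Automaton

At each play an $L_{R-I}$ automaton with step $\beta$ draws an output from its probability vector. Let $\chi=1$ if it is rewarded and $\chi=0$ otherwise. The probability $\pi$ of any set of outputs changes by

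$$\Delta\pi=\beta\chi\,\bigl(1_{\{\text{the chosen output is in the set}\}}-\pi\bigr).\tag{1}$$

We assume that the conditional probability of a reward is always at least $c_0>0$.

**(Lemma 1)** A set of outputs with present probability $\pi\le1/2$ is never chosen again with probability at least $\exp(-2\pi/(c_0\beta))$. Moreover, if $\mathcal N_n$ is the event that it is not chosen in the next $n$ plays, then $\mathbb E[\pi_n;\mathcal N_n]\le(1-c_0\beta)^n$.

*proof.* On $\mathcal N_n$ every reward multiplies $\pi$ by $1-\beta$, which gives the second claim. The process $1_{\mathcal N_n}\exp(-2\pi_n/(c_0\beta))$ is a bounded submartingale, because

$$(1-\pi)\{1+c_0(e^{2\pi/c_0}-1)\}\ge(1-\pi)(1+2\pi)\ge1 .$$

Letting $n\to\infty$ gives the first claim. Q.E.D.

## 3. Three Person Game with Unequal Steps

Player $A_l$ has outputs $1,\dots,r_l$ and step $\beta_l$. The players choose independently. The payoffs $M^l\in(-1,1]$ have sum zero, and $A_l$ is rewarded with probability $(1+M^l)/2$.

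We label the solution under study $\mathbf 1=(1,1,1)$. Let $p_l$ be the probability that $A_l$ chooses output 1. Let $G_l$ be the increase in the reward probability of $A_l$ when its present mixed strategy is replaced by output 1. Then $\mathbb E\Delta p_l=\beta_lp_lG_l$, where expectations of increments are always conditional on the past.

The initial state is fixed and completely mixed, and $\bar\beta=\max_l\beta_l\to0$. "With high probability" (whp) means with probability tending to one. The positive constants $c,C$ never depend on the steps. The play $\mathbf 1$ is **learned** if, from every such initial state, the mixed strategies converge to $\mathbf 1$ whp.

**(Lemma 2)** Let $l$ range over a nonempty set of players. Take $m_l\ge1$ and put $b_l=m_l\beta_l$, $b=\max b_l$ and $X=\prod p_l^{m_l}$. Suppose that, for some $0<\delta\le1$,

$$\sum b_lG_l\ge\delta\sum b_l(1-p_l)\tag{2}$$

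before a stopping time $T$. There is $\theta>0$, depending only on $\delta$, such that for $b\le\theta$ the process $e^{-\theta X/b}$ stopped at $T$ is a supermartingale. On $\{T=\infty\}$, $X$ converges almost surely to 0 or 1.

*proof.* Write $\Delta p_l=\beta_lp_l\zeta_l$, so that $\zeta_l\ge-1$ and $\mathbb E\zeta_l=G_l$. Bernoulli's inequality gives $\Delta X\ge XY$, where

$$Y=\prod(1+b_l\zeta_l)-1\ge-3b.$$

By (1), the $|\zeta_l|$ are bounded by independent variables with means $2(1-p_l)$ and second moments $(1-p_l)/p_l$. Put $D=\sum(b_l/b)(1-p_l)$. Expanding the product and using $X\le\prod p_l$, we get

$$\mathbb EY\ge\delta bD-Cb^2D,\qquad X\,\mathbb EY^2\le Cb^2D .$$

Since $e^{-s}\le1-s+s^2$ for $s\ge-1$, a small $\theta$ gives

$$\mathbb Ee^{-\theta\Delta X/b}\le1-\theta XD(\delta-Cb-C\theta)\le1-\theta\delta XD/2 .$$

Hence on $\{T=\infty\}$ the sequence $X_n$ converges and $\sum X_nD_n<\infty$. A positive limit forces $D_n\to0$, so it equals 1. Q.E.D.

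For one player and $m_l=1$, the maximal inequality gives the following **retention property**. As long as $G_l\ge\delta(1-p_l)$, whp $p_l$ does not fall below its starting value by any fixed positive amount. If the inequality holds forever and the starting value is bounded away from 0, then $p_l\to1$ whp.

**(Lemma 3)** Let some players, called fast, have step $\beta$, and put $L=\log(1/\beta)$. Let $e$ be a strict pure equilibrium for them against a fixed profile of the others. There are a neighborhood $\mathcal U$ of that profile and a constant $C_1$ with the following property. If the fast players start close enough to $e$, and the others whp stay in $\mathcal U$ for $C_1L/\beta$ plays, then the fast players converge to $e$ whp.

*proof.* Label the outputs of $e$ as 1. Near $e$ and within a small $\mathcal U$, each fast player has $p_l\ge1/2$ and $G_l\ge\delta(1-p_l)$. By retention they stay near $e$ whp. Meanwhile $\mathbb E\Delta(1-p_l)\le-\delta\beta(1-p_l)/2$. With $C_1=6/\delta$, Markov's inequality gives $1-p_l\le\beta^2$ whp after $C_1L/\beta$ plays. Lemma 1 completes the proof. Q.E.D.

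## 4. Collective Behavior under Unequal Steps

### EQUILIBRIUM POINT

In this subsection the game has no ties: different outputs of a player give it different payoffs against each pair of opposing outputs. The solutions of [1] then take the following form.

**(Definition 1)** The play $\mathbf 1$ is

- $E_I$ if output 1 is always the best reply of every player;
- $E_{II}$ if output 1 is always the best reply of $A_1$, and is the best reply of $A_2$ and of $A_3$ whenever $A_1$ chooses 1;
- $E_{III}$ if output 1 is always the best reply of $A_1$, is the best reply of $A_2$ whenever $A_1$ chooses 1, and is the best reply of $A_3$ to $(1,1)$.

**(Theorem 1)** In a game without ties, $\mathbf 1$ is learned

1. for all steps if and only if it is $E_I$;
2. for all steps with $\beta_1\ge\max(\beta_2,\beta_3)$ if and only if it is $E_{II}$;
3. for all steps with $\beta_1\ge\beta_2\ge\beta_3$ if and only if it is $E_{III}$.

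*proof.* For $E_{III}$ there is $\delta>0$ with

$$G_l\ge\delta(1-p_l)-2\sum_{j<l}(1-p_j).$$

With $m=8/\delta$ and ordered steps, the exponents $(m^2,m,1)$ satisfy (2) with $\delta/2$. For $E_{II}$ only $j=1$ is needed in the sum, and we use $(m,1,1)$. For $E_I$ we use $(1,1,1)$. Lemma 2 bounds the failure probability by $e^{-\theta X_0/b}\to0$.

Conversely, suppose that $\mathbf 1$ is learned with the steps $(\beta,\beta^2,\beta^3)$. Consider the first player whose condition in $E_{III}$ fails. It has a strict best reply $e\ne1$ to a pure profile in which all earlier players choose 1. Start near this profile and $e$. The earlier players stay near output 1 by retention. The later ones move by $o(1)$ during the period required in Lemma 3. So this player converges to $e$ whp, a contradiction.

For $E_{II}$, apply the same argument also to $(\beta,\beta^3,\beta^2)$. For $E_I$, apply it to all permutations. Q.E.D.

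### SADDLE POINT

**(Definition 2)** The play $\mathbf 1$ is a *strict saddle point* if, for each $l$, every other play in which $A_l$ chooses 1 pays $A_l$ more than $M^l(\mathbf 1)$. It is a *weighted saddle point* if there are $\omega_l\ge1$ and $\delta>0$ such that in every state

$$\sum\omega_lG_l\ge\delta\sum\omega_l(1-p_l).\tag{3}$$

The first notion is the strict form of the saddle point of [1]. Both sides of (3) are averages of their values at pure plays. So (3) only requires the left side to be positive at every pure play other than $\mathbf 1$. By the zero-sum condition, a strict saddle point satisfies this with $\omega_l=1$. The proof of Theorem 1 shows that $E_I,E_{II},E_{III}$ without ties also satisfy (3).

**From now on $\mathbf 1$ is a weighted saddle point**, $L=\log(1/\beta)$, and $\rho=\rho(\beta)\ge1$. In particular $\mathbf 1$ is a strict Nash equilibrium.

**(Theorem 2)** For small $\bar\beta$, the probability of not converging to $\mathbf 1$ is at most

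$$\exp\Bigl(-\frac c{\bar\beta}\prod_lp_l(0)^{\omega_l\bar\beta/\beta_l}\Bigr).$$

Hence $\mathbf 1$ is learned whenever $\bar\beta/\min_l\beta_l=o(\log(1/\bar\beta))$.

For the steps $(\beta,\beta/\rho,\beta/\rho)$, it is learned for every $\rho$ if output 1 of $A_1$ is strictly dominant. If another output of $A_1$ is a strict best reply to some profile, there is $C$ such that $\mathbf 1$ is not learned for $\rho\ge CL$.

*proof.* The bound is Lemma 2 with $m_l=\omega_l\bar\beta/\beta_l$. Under the ratio condition the product is $\bar\beta^{o(1)}$. In the dominant case, adding a multiple of $G_1\ge c(1-p_1)$ to (3) gives (2) for the exponents $(2\omega_1,\omega_2,\omega_3)$. The last claim follows from Lemma 3, since the slow probabilities move by at most $C_1L/\rho$. Q.E.D.

### TWO FAST PLAYERS AND ONE SLOW PLAYER

Now each player has two outputs, and the steps are $(\beta,\beta,\mu\beta)$ with $\mu=1/\rho$. Write $(x,y,q)=(p_1,p_2,p_3)$ and $\xi=1-x$.

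Let $g_1(y,q)$, $g_2(x,q)$, $g_3(x,y)$ be the reward probability of output 1 minus that of output 2 for the three players. Thus $G_l=(1-p_l)g_l$. Let $\Gamma_q$ be the game between $A_1$ and $A_2$ when $q$ is frozen. Its equilibria are determined by the four affine *edge functions* $g_1(0,\cdot)$, $g_1(1,\cdot)$, $g_2(0,\cdot)$, $g_2(1,\cdot)$.

**(Definition 3)** With $q$ ranging over $(0,1)$, the game is of

- *type I* if $(1,1)$ is the only pure equilibrium of every $\Gamma_q$;
- *type II* if some $\Gamma_q$ has a strict pure equilibrium other than $(1,1)$;
- *type III* if there is $q_*\in(0,1)$ such that $\Gamma_q$ has no pure equilibrium for $q<q_*$, has $(1,1)$ as its only pure equilibrium for $q\ge q_*$, and exactly one edge function vanishes at $q_*$.

These types cover all *generic* games, meaning those in which no edge function vanishes identically and no two have a common zero in $(0,1)$. Indeed, in such a game a pure equilibrium other than $(1,1)$ becomes strict after a small change of $q$. If there is none, note that the set of $q$ for which $(1,1)$ is an equilibrium is either $(0,1)$ or an interval $[q_*,1)$.

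We measure time by $t=n\beta$ after $n$ plays, and an integral along the path means $\beta$ times the corresponding sum. The mean motion is

$$\mathcal D=x(1-x)g_1\partial_x+y(1-y)g_2\partial_y+\mu q(1-q)g_3\partial_q .$$

Call a quantity *tame* if it is bounded by $\beta^{-o(1)}$, and *negligible* if it is $O(\beta^c)$ for some $c>0$.

**(Lemma 4)** Let $\pi$ be one of $x,1-x,y,1-y$, and let $F=F_0+\lambda\log\pi$, where $F_0,\lambda$ are functions of the state and of $\beta$. Consider a region in which $\pi\ge\beta^2$. Suppose that $F_0,\lambda$, their gradients and the Lipschitz constants of their gradients are tame within one step of the region. For intervals $[s,t)$ spent in the region before a tame horizon, put

$$\mathrm{Err}=F(t)-F(s)-\int_s^t\mathcal DF .$$

(a) If $\lambda=0$, or if $\pi\ge\beta^{1-\eta}$ in the region for a fixed $\eta>0$, then whp Err is negligible on all these intervals simultaneously.

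(b) If $0\le\lambda\le\Lambda$ for a number $\Lambda$, and $s$ is a stopping time, then whp $\mathrm{Err}\le\Lambda\sqrt L$ for all $t$, up to a negligible term.

When $\lambda=0$, no condition on $\pi$ is needed.

*proof.* Put $N=\Delta\log\pi-\beta\mathcal D\log\pi$. Each coordinate moves by at most $\beta$ in a play, and $\mathbb E|\Delta\log\pi|\le4\beta$. By Taylor's formula, $\Delta F-\beta\mathcal DF-\lambda N$ is the sum of two terms. One is a martingale difference bounded by a tame multiple of $\beta$. The other has mean absolute value at most a tame multiple of $\beta^2$. By the inequalities of Doob and Markov, their partial sums over plays in the region are negligible whp.

If $\pi\ge\beta^{1-\eta}$, then $|\Delta\pi/\pi|\le\beta^\eta$ and $\mathbb E(\Delta\pi/\pi)^2\le\beta^{1+\eta}$. So $\mathbb EN$ and $\mathbb EN^2$ are $O(\beta^{1+\eta})$, and the same argument applies to $\sum\lambda N$. This proves (a).

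In all cases $\mathbb Ee^N=(1+\beta\mathcal D\log\pi)e^{-\beta\mathcal D\log\pi}\le1$. By Jensen's inequality, $\exp\sum(\lambda/\Lambda)N$ is a supermartingale. It exceeds $e^{\sqrt L}$ with probability at most $e^{-\sqrt L}$, which proves (b). Q.E.D.

**(Lemma 5)** Let $(1,1)$ be a strict equilibrium of $\Gamma_{\bar q}$, where $0<\bar q<1$. There is $\delta>0$ such that, from any state with $x,y\ge1-\delta$ and $q\ge\bar q$, the automata converge to $\mathbf 1$ whp, uniformly in the state and in $\rho$.

*proof.* All three $g_l$ are positive when $x=y=1$ and $q\in[\bar q,1]$. They are therefore at least $c$ on a box $x,y\ge1-2\delta$, $q\ge\bar q-\delta$. Apply retention to each player. Q.E.D.

**(Theorem 3)** In a game of type I, $\mathbf 1$ is learned for every $\rho$. In a game of type II, it is learned if $\rho=o(L)$. For type II there are also a constant $C$ and a nonempty open set of initial states from which the automata whp fail to converge to $\mathbf 1$ when $\rho\ge CL$.

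*proof.* Type II follows from Theorem 2 and Lemma 3.

For type I, by Theorem 2 and passage to subsequences we may assume $\rho\to\infty$. By Lemma 4(a) and Gronwall's inequality, the path follows the replicator flow of $\Gamma_{q(0)}$ on bounded time intervals. The equilibrium $(1,1)$ is strict for all $q>0$, since its two edge functions are affine, nonnegative, and positive at 1. As $(2,2)$ is not an equilibrium, output 1 is strictly dominant for one fast player. The flow therefore converges to $(1,1)$, and Lemma 5 applies. Q.E.D.

For type III, name the fast players so that

$$g_2(1,q)=k(q-q_*),\qquad k>0 .$$

For $q<q_*$ the best replies form a cycle. Hence for $0<q\le q_*$,

$$g_1=A(y-\hat y),\qquad g_2=B(\xi-\varepsilon),\qquad\varepsilon=k(q_*-q)/B,\tag{4}$$

where $A,B>0$ and $\hat y\in(0,1)$ are smooth functions of $q$. The mixed equilibrium of $\Gamma_q$ is $\xi=\varepsilon$, $y=\hat y$. A subscript $*$ denotes the value at $q_*$.

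Put $\gamma(q)=g_3(1-\varepsilon,\hat y)$ and $\gamma_0=g_3(1,0)$. Applying (3) at the mixed equilibrium and at $(1,y,q_*)$ gives

$$\gamma(q)>0,\qquad g_3(1,y)\ge c\quad(0\le y\le1).\tag{5}$$

Let $u=\log(x/\xi)$ and $v=\log(y/(1-y))$. Writing KL for the relative entropy of two Bernoulli laws, define for $q<q_*$

$$H=U+V,\qquad U=\mathrm{KL}(\varepsilon\|\xi),\qquad V=\frac AB\,\mathrm{KL}(\hat y\|y).$$

In the $(u,v)$-plane $H$ is strictly convex and proper, and its level curves are the orbits of the frozen flow. Define

$$\Phi=\gamma(q)\times(\text{area in the }(u,v)\text{-plane enclosed by the level curve through the state}).$$

Let $\Phi_0$ be the initial value of $\Phi$. It is positive unless the fast players start at their mixed equilibrium. Finally, put

$$Q=\frac{9A_*\hat y_*(1-\hat y_*)\,\Phi_0^2}{32\gamma_*^2},\qquad K=\frac{2kq_*(1-q_*)\gamma_0}{Q^2}.\tag{6}$$

**(Proposition 1)** In a game of type III, let $q(0)<q_*$ and let $\rho\to\infty$ be tame.

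(a) For a suitable constant $C_2$, whp $\varepsilon$ reaches $\varepsilon_1=\max(\sqrt\mu,\,C_2L^{-3})$ within time $O(\rho)$, and at that time $x,y,1-y\ge c$.

(b) Suppose that $\Phi_0>0$ and $\liminf\rho/L^7>0$, and fix a small $\eta>0$. Whp $\xi$ falls to $\beta^{1+\eta}$ at a time $\tau=O(\rho)$. At that time $y,1-y\ge c$ and $B_*\varepsilon=(1+O(\eta))QL^{-3}$.

The proof is in the Appendix.

**(Theorem 4)** Consider a game of type III, with $\rho=\beta^{-o(1)}$.

(a) The play $\mathbf 1$ is learned if and only if $\rho=o(L^7)$.

(b) Let $q(0)<q_*$ and $\Phi_0>0$. If $\limsup\rho/L^7<K$, the automata converge to $(1,1,1)$ whp. If $\liminf\rho/L^7>K$, they converge whp to $(1,2,1)$, which is not a Nash equilibrium.

*proof.* By Theorem 2 and passage to subsequences, assume that $\rho\to\infty$ and $\rho/L^7\to\kappa\in[0,\infty]$.

*Case $\kappa=0$.* If $q(0)>q_*$, the argument for type I applies. Otherwise begin at the time given by Proposition 1(a), or at time 0 if $q(0)=q_*$. For $|q-q_*|\le\delta$, (4) and (5) give

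$$g_1\ge c-C(1-y),\qquad g_2\ge k(q-q_*)+c\xi,\qquad g_3\ge c-C\xi .$$

Consider

$$W=-\alpha\log x-\log y+C_3\rho\,(q_*-q)_+^2,$$

for which

$$\mathcal DW=-\alpha\xi g_1-(1-y)g_2-2C_3(q_*-q)_+\,q(1-q)g_3 .$$

Choose $\alpha$ so small that the terms in $\xi(1-y)$ have nonpositive sum. Then choose $C_3$ so large that the last term absorbs $k(q_*-q)_+$, and finally choose $\delta$ small. We obtain

$$\mathcal DW\le-c\xi-k(q-q_*)_+(1-y).\tag{7}$$

The starting value of $W$ is $O(1+\rho\varepsilon_1^2)$, which is both $o(L)$ and $o(\rho)$. By Lemma 4(a), over a time $O(\rho)$ and while $|q-q_*|\le\delta$, whp $x,y\ge\beta^{1/2}$ and

$$\int\{\xi+(q-q_*)_+(1-y)\}=o(\rho).\tag{8}$$

Since $\mathcal Dq\ge\mu(c-C\xi)$, the variable $q$ falls by at most $o(1)$ and reaches $q_*+\delta$ in time $O(\rho)$. It spends time at least $c\rho$ in $[q_*+\delta/2,\,q_*+\delta]$. By (8), $\xi+1-y=o(1)$ at one of these times. Lemma 5 gives convergence to $\mathbf 1$.

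*Case $\kappa>0$, with the initial state as in (b).* By Lemma 1, whp $A_1$ never chooses output 2 after the time $\tau$ of Proposition 1(b). From then on, up to negligible terms,

$$\mathcal D\log y=k(q-q_*)(1-y),\qquad\mathcal Dq=\mu q(1-q)g_3(1,y).\tag{9}$$

Put $d=q_*-q(\tau)=(1+O(\eta))Q/(kL^3)$, so that $\rho d^2\ge cL$. By Lemma 4(a), $y$ falls to $\exp(-L^{3/4})$ in time $O(L^{3/4}/d)$. During this time $q$ moves by $o(d)$.

Afterwards, Lemma 4(b) keeps $y=o(1)$ as long as $q<q_*$ and $y\ge\beta^2$. If $q$ reaches $q_*$ before $y$ falls below $\beta^2$, the integral of $-\mathcal D\log y$ up to that time is therefore

$$(1+o(1))\frac{\rho kd^2}{2q_*(1-q_*)\gamma_0}=(1+O(\eta))\frac{\rho}{KL^7}\,L.\tag{10}$$

Suppose $\kappa>K$. For small $\eta$, (10) exceeds $(1+2\eta')L$ for some $0<\eta'<1$. By Lemma 4(b), $y$ falls to $\beta^{1+\eta'}$ whp, and by Lemma 1, $A_2$ whp never chooses output 1 again. By (5) and retention, $q\to1$. The limit is $(1,2,1)$.

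Suppose $\kappa<K$. For small $\eta$, (10) is below $(1-2\eta')L$ for some $\eta'>0$. By Lemma 4(a), (5) and (9), $y$ stays above $\beta^{1-\eta'}$ until $q$ reaches $q_*+\delta$. Integrating (9) gives $\int(q-q_*)_+(1-y)=O(L)=o(\rho)$. Thus (8) holds, and we conclude as in the first case.

This proves (b) and the sufficiency in (a). The necessity follows from (b), because $\Phi_0$ can be arbitrarily large and hence $K$ arbitrarily small. Q.E.D.

## 5. Example

The following matrix is Table 4 of [1]. It has the strict saddle point $(1,1,1)$.

| play | $M^1$ | $M^2$ | $M^3$ |
|---|---|---|---|
| 1 1 1 | 0.0 | 0.0 | 0.0 |
| 1 1 2 | 0.2 | 0.1 | −0.3 |
| 1 2 1 | 0.1 | −0.2 | 0.1 |
| 1 2 2 | 0.1 | −0.2 | 0.1 |
| 2 1 1 | −0.2 | 0.1 | 0.1 |
| 2 1 2 | −0.5 | 0.2 | 0.3 |
| 2 2 1 | 0.3 | −0.6 | 0.3 |
| 2 2 2 | −0.9 | 0.4 | 0.5 |

In each case below, $q$ is the slow player's probability of output 1.

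**$A_3$ slow.** Each fast player strictly prefers 1 against 1. The pair $(2,2)$ would be an equilibrium only if $q\ge5/6$ and $q\le2/9$. The game is of type I, and every ratio is tolerated.

**$A_1$ slow.** The pair $(2,2)$ is a strict equilibrium of the fast players for $q<2/5$. The game is of type II, and the critical order is $L$.

**$A_2$ slow.** Let $A_3$ and $A_1$ be the first and second fast players. The edge functions are

$$g_1(1,q)=0.15q,\quad g_1(0,q)=-0.1,\quad g_2(1,q)=0.2q-0.1,\quad g_2(0,q)=0.5-0.15q .$$

The game is of type III, with $q_*=1/2$, $k=0.2$, $A_*=0.175$, $\hat y_*=4/7$, $\gamma_*=29/140$ and $\gamma_0=0.35$. For $q(0)<1/2$ and $\Phi_0>0$, formula (6) gives $K\approx0.44\,\Phi_0^{-4}$. Above the threshold, with $\rho=\beta^{-o(1)}$, the automata converge whp to the play $(2,1,1)$ of the table.

## 6. Conclusions

Reducing one player's step can turn near-certain learning of a saddle point into near-certain failure. For generic two-output games with a weighted saddle point, two equally fast players and one slow player, the tolerated ratio is unlimited, of order $\log(1/\beta)$, or of order $\log^7(1/\beta)$. For games without ties, the hierarchy $E_I,E_{II},E_{III}$ corresponds exactly to three ways of restricting the order of the steps.

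The thresholds are asymptotic as $\beta\to0$. Two questions are not settled here.

1) What happens in type III when $\rho$ is as large as a power of $1/\beta$?
2) Which other exponents occur with more outputs or more players?

## Appendix

### Proof of Proposition 1

We work on the high probability events supplied by Lemma 4, which is used finitely many times. Put

$$z=u-\log\frac{1-\varepsilon}{\varepsilon},\qquad w=v-\log\frac{\hat y}{1-\hat y},\qquad h=\varepsilon^{1/3},\qquad I=H/h^2 .$$

**Step 1. Conservation of $\Phi$ away from $q_*$.** Write $\mathcal D=\mathcal D_0+\mu\mathcal D_1$, where $\mathcal D_1=q(1-q)g_3\partial_q$. By (4),

$$\mathcal D_0u=A(y-\hat y),\qquad\mathcal D_0v=B(\xi-\varepsilon),\qquad\mathcal D_0U=-A(\xi-\varepsilon)(y-\hat y)=-\mathcal D_0V.$$

The function $g_3$ is affine in each variable. Hence $g_3-\gamma=\mathcal D_0\psi_1$, where $\psi_1$ is a combination of $u,v,U$ with coefficients smooth in $q$. In particular $g_3$ has mean $\gamma$ on every frozen orbit.

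Let $\varphi(e,q)=\iint_{H\le e}g_3\,du\,dv$. The frozen flow has speed $B|\nabla H|$, so the coarea formula gives

$$\partial_e\varphi=B\oint g_3\,dt,\qquad\partial_q\varphi=-B\oint g_3\,\partial_qH\,dt .$$

The $e$-derivative of the enclosed area is $B\oint dt$. Therefore $\Phi=\varphi(H,q)$. The same formulas show that

$$\mathcal D_1\Phi=q(1-q)g_3\,(\partial_e\varphi\,\partial_qH+\partial_q\varphi)$$

has integral zero around each orbit. Integrating along orbits from the half-line $\{z=0,\,w>0\}$, we obtain $\mathcal D_1\Phi=\mathcal D_0\psi_2$, with $\psi_2$ smooth where $\Phi>0$. Thus, on compact subsets of their domains,

$$\mathcal D\{q-\mu q(1-q)\psi_1\}=\mu q(1-q)\gamma+O(\mu^2),\qquad\mathcal D(\Phi-\mu\psi_2)=O(\mu^2).$$

Fix a small $\varepsilon_0>0$. By Lemma 4(a) and (5), the path stays in a compact set until $\varepsilon$ reaches $\varepsilon_0$. This takes time $O(\rho)$, and throughout $\Phi=\Phi_0+o(1)$. The conclusion also holds if $\Phi_0=0$, since the second estimate prevents $\Phi$ from crossing any fixed interval of positive numbers.

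**Step 2. The orbits near $q_*$.** Use $\varepsilon$ in place of $q$ as a coordinate. For bounded $w$,

$$U=\varepsilon z+\log\frac{1-\varepsilon}{1-\xi},\qquad V=\frac{A\hat y(1-\hat y)}{2B}w^2+O(|w|^3),\qquad\partial_\varepsilon H=z+O(|w|).\tag{A1}$$

Also $U\ge(1-\varepsilon)\xi-\varepsilon\log(1/\varepsilon)-\varepsilon$. Hence, for bounded $I$ and small $\varepsilon$,

$$|w|\le Ch,\qquad\xi\le Ch^2,\qquad\log\varepsilon\le z\le I/h+2.\tag{A2}$$

Let $a=A_*\hat y_*(1-\hat y_*)/B_*$. The change of variables $z'=hz$, $w'=w/h$ preserves area. For fixed $I$, the set $\{H\le Ih^2\}$ is uniformly bounded in these variables. As $\varepsilon\to0$ it tends to $\{z'\ge0,\ z'+aw'^2/2\le I\}$, whose area is $\frac43\sqrt{2/a}\,I^{3/2}$. Define $I_0$ by

$$I_0^3=\frac{9a\Phi_0^2}{32\gamma_*^2}=\frac Q{B_*}.$$

The area increases with $I$. So, by Step 1, the value of $I$ on reaching $\varepsilon_0$ is as close to $I_0$ as we wish, provided $\varepsilon_0$ is small.

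**Step 3. Conservation of $I$ near $q_*$.** Put $\bar I=2I_0+1$ and consider the region

$$\mathcal R=\{\sqrt\mu\le\varepsilon\le2\varepsilon_0,\ I\le\bar I\}.$$

The constants in this step do not depend on $\varepsilon_0$. Let $\nu=kq_*(1-q_*)\gamma_*/B_*$. By (A1) and (A2),

$$\mathcal D\varepsilon=-\mu(\nu+O(h)),\qquad\mathcal DI=\frac{\mu\nu}{3h^5}(2H-3\varepsilon z)+O(\mu h^{-2}),\tag{A3}$$

$$\mathcal Dz=A(y-\hat y)+O(\mu/\varepsilon),\qquad\mathcal Dw=B(\xi-\varepsilon)+O(\mu).\tag{A4}$$

We have $Aw(y-\hat y)=2BV+O(\varepsilon)$ and $V=H-\varepsilon z+O(\xi+\varepsilon)$. Further, $|z|\xi\le C\varepsilon$ for $z\ge0$, and $|z|\xi\le\xi\log(1/\varepsilon)$ for $z<0$. Using $\mu\le\varepsilon^2$, we obtain

$$\mathcal D(zw)=B_*(2H-3\varepsilon z)+O\bigl((\xi+\varepsilon)\log(1/\varepsilon)\bigr).\tag{A5}$$

Define

$$F=I-\frac{\mu\nu}{3B_*h^5}\,zw,\qquad J=\varepsilon^{1/4}-\frac{\mu\nu}{8B_*}\,\varepsilon^{-7/4}w .$$

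In $\mathcal R$ we have $F=I+O(h)$ and $J=\varepsilon^{1/4}(1+O(h))$. The main terms of (A3) and (A5) cancel in $\mathcal DF$. Differentiating the factor $h^{-5}$ contributes $O(\mu^2h^{-8})=O(\mu h^{-2})$. Since $h^{-5}\log(1/\varepsilon)\le C\varepsilon^{-7/4}$,

$$|\mathcal DF|\le C\mu\varepsilon^{-7/4}(\xi+\varepsilon).$$

On the other hand, (A3) and (A4) give

$$\mathcal DJ=-\frac\nu8\,\mu\varepsilon^{-7/4}(\xi+\varepsilon)(1+O(h)).$$

Hence, for a constant $C_4$ and small $\varepsilon_0$,

$$\mathcal D(F+C_4J)\le0\le\mathcal D(F-C_4J)\quad\text{in }\mathcal R.\tag{A6}$$

By (A1), both functions have the form $F_0-\lambda\log\xi$ required in Lemma 4, with

$$\lambda=h-\frac{\mu\nu w}{3B_*h^5}\in[0,2h].$$

Fix $\eta\in(0,1)$. While the path is in $\mathcal R$ and $\xi\ge\beta^{1-\eta}$, Lemma 4(a) and (A6) show that $I$ changes by at most $C\varepsilon_0^{1/4}$. Meanwhile $\varepsilon$ decreases at a speed of order $\mu$.

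Consequently, for any $\eta_0\in(0,1)$ we can choose $\varepsilon_0$ so that, from the time it is reached,

$$|I-I_0|\le\eta_0\quad\text{as long as }\varepsilon\ge\sqrt\mu\text{ and }\xi\ge\beta^{1-\eta}.\tag{A7}$$

For $\varepsilon\ge cL^{-3}$, (A2) also gives

$$\log(1/\xi)\le I/h+O(\log L).\tag{A8}$$

Take $\eta=1/2$ and $C_2=(4\bar I)^3$. While $\varepsilon\ge\varepsilon_1$, (A8) gives $\log(1/\xi)\le L/4+O(\log L)$, so the condition on $\xi$ in (A7) cannot fail. Together with (A2), this proves part (a).

**Step 4. Reaching the critical height.** For part (b) we have $I_0>0$ and $\mu=O(L^{-7})$. Put $h_c=I_0/L$, fix a small $\eta$, and take $\eta_0=\eta I_0/2$.

By (A7) and (A8), $\xi\ge\beta^{1-\eta}$ holds until the time $t_1$ at which $h$ reaches $(1+2\eta)h_c$. Let $\tau$ be the first time with $\xi\le\beta^{1+\eta}$. Let $\sigma$ be the first time after $t_1$ with

$$H\ge(1+4\eta)\varepsilon L .$$

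Between $t_1$ and $\min(\sigma,\tau)$ we have $I<(1+4\eta)hL\le2I_0$. So the path stays in $\mathcal R$ while $h\ge h_c/2$.

The noise in $\log\xi$ is no longer negligible, but a one-sided bound suffices. Apply Lemma 4(b) to $-(F-C_4J)$ with $\Lambda=C/L$. This gives $I\ge I(t_1)-o(1)\ge(1-\eta)I_0$, and hence $h\ge(1-5\eta)h_c$. Since $\varepsilon$ keeps decreasing, $\min(\sigma,\tau)$ occurs within time $O(\rho)$, and then

$$\varepsilon=(1+O(\eta))I_0^3L^{-3}.\tag{A9}$$

If $\tau\le\sigma$, part (b) follows from (A2) and (A9).

**Step 5. Loss of the output.** Suppose $\sigma<\tau$. Let $V_2$ be the maximum of $V$ over $|w|\le2$ at $q=q_*$. Follow the path from $\sigma$ until the first of three events: $\tau$ occurs, $H$ exceeds $V_2+1$, or time $L^{7/2}$ has elapsed.

During this period $x,y,1-y\ge c$. Also $\varepsilon$ changes by $O(\mu L^{7/2})=o(L^{-3})$, so (A9) persists. It remains to show that the period ends at $\tau$ whp.

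We have $|z|\le2L$, and therefore $|\mathcal DH|\le C\mu L$. The integral of this bound over the period is $O(L^{-5/2})=o(\varepsilon L)$. Lemma 4(b), applied to $-H$ with $\Lambda=CL^{-3}$, gives $H\ge(1+3\eta)\varepsilon L$.

When $z\ge-2$, (A1) and $\xi>\beta^{1+\eta}$ give $U\le(1+\eta)\varepsilon L+O(\varepsilon)$. Thus $V\ge\eta\varepsilon L$, and

$$|w|\ge c/L\quad\text{whenever }z\ge-2.\tag{A10}$$

Since $w$ moves by $O(\beta)$ per play, it keeps its sign while $z\ge-2$. The formulas (A4) remain valid. With Lemma 4(a), they give the following rules up to negligible errors.

- In $z\ge1/2$, $w$ decreases at a speed between $c\varepsilon$ and $C\varepsilon$.
- In $z\le-1/2$, $w$ increases at speed at least $c\varepsilon$.
- In $|z|\le2$, $z$ moves in the direction of the sign of $w$ at speed at least $c/L$.

The path cannot jump over the last strip, because $|\Delta\xi|\le\beta$. It therefore runs through the following phases in order, possibly starting partway through.

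1. A *fall*, with $z\ge1$ and $w<0$.
2. A crossing down to $z\le-1$.
3. A *bounce*, ending when $z\ge-1/2$. At that time $w>0$, by the third rule.
4. A crossing up to $z\ge1$.
5. A *rise*, in which $z\ge1/2$ and $w>0$ for the rest of the period.

The crossings take time $O(L)$. Each other phase takes time $O(1/\varepsilon)=O(L^3)$, since $w$ is bounded and moves monotonically at speed at least $c\varepsilon$. So the time limit $L^{7/2}$ is not reached.

To bound $H$, we first show that the fall cannot linger. At time $\sigma$ we have $|w|=O(1/L)$. If $w$ reaches $-1$ during the fall, then $g_1\le-c$ for the rest of the fall. The inequality $\log(1+s)\ge s-s^2$ for $s\ge-1/2$ gives

$$\mathbb E\Delta\log\xi\ge c\beta-\beta^2/\xi\ge c\beta/2\qquad\text{if }\xi\ge C_5\beta,$$

for a large constant $C_5$. By optional stopping, the mean time until the fall ends or $\xi<C_5\beta$ is $O(L)$. In the latter case, the two claims of Lemma 1 show that, with probability at least a positive constant, $\tau$ occurs within a further time $3L/c_0$.

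Thus, from any moment in this part of the fall, the fall or the period ends within time $CL$ with probability at least $c$. Repeating this estimate, this part lasts at most $L^2$ whp. During it $w$ changes by $O(\varepsilon L^2)=o(1)$.

It follows that $|w|\le2$ throughout the fall. As $U=o(1)$ there, $H\le V_2+o(1)$. In phases 2–4 we have $\xi\ge c\varepsilon$, so Lemma 4(a) shows that $H$ changes by $o(1)$. In the rise $U=o(1)$ and the positive variable $w$ decreases, so $H$ increases by at most $o(1)$.

Hence $H$ never exceeds $V_2+1$, and the period ends at $\tau$. Together with (A9) and $B_*I_0^3=Q$, this proves part (b). Q.E.D.
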